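\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde\Omega}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Lifted online proximal mirror descent]{Lifted Online Proximal Mirror Descent is nearly minimax optimal for time-varying composite optimization on every convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

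\begin{abstract}
We study time-varying composite convex optimization with one gradient evaluation per step, on an arbitrary convex body in $\R^n$ and in an arbitrary norm. We prove that inexact online proximal mirror descent is nearly minimax optimal when it is run on a suitable finite-dimensional lift of the domain. (i) For every horizon, finite or infinite, and every bound on the path length of the minimizers, its dynamic regret is within a factor $O(\log^3n\log\log n)$ of the minimax regret of randomized algorithms, apart from additive terms for the gradient and proximal errors. (ii) For Lipschitz losses and arbitrary comparator paths of given length, the same construction is minimax optimal up to an absolute constant. (iii) Up to the same logarithmic factor, the first minimax regret is the square of the second divided by the horizon. An example shows that the lift cannot be omitted in (i). The mirror map depends on the geometry, the horizon and the path bound. We prove its existence and make no claim of computational efficiency.
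\end{abstract}

\maketitle

\section{Introduction}

In tracking, control and streaming estimation, the cost changes while it is being minimized. A standard model is
\begin{equation*}
\min_{x\in\Omega}\ f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots,
\end{equation*}
where $\Omega\subset\R^n$ is convex, $g_k$ is convex and smooth, and $h_k$ is a known convex regularizer. There is time for one gradient of $g_k$ before the decision $x_k$ is due. If $x_k^*$ is a minimizer of $f_k$, one compares the dynamic regret with the path length:
\begin{equation*}
R_T:=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big),\qquad \Sigma_T:=\sum_{k=2}^T\|x_k^*-x_{k-1}^*\|.
\end{equation*}

Path-length bounds go back to Zinkevich \cite{Zi}, who considered Lipschitz losses and arbitrary comparator paths. Hall and Willett \cite{HW} extended them to mirror descent, and the optimal Euclidean rate was found in \cite{ZLZ}. For smooth losses whose gradients vanish at the minimizers, Yang et al.\ \cite{YZJY} proved the Euclidean bound $O(1+\Sigma_T)$. Composite losses and inexact computations were treated in \cite{DBTR,ASD}, and acceleration with several steps per round was recently studied in \cite{KMT}. Our starting point is the work of Choi, Lee and Yun \cite{CLY}. They showed that on a bounded domain the inexact online proximal mirror descent satisfies
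\begin{equation}\label{eq-cly}
R_T=O(1+\Sigma_T+E_T+P_T)
\end{equation}
without strong convexity. Here $E_T$ and $P_T$ are the accumulated gradient and proximal errors, and we have absorbed their squared path length into $\Sigma_T$.

The Euclidean method already satisfies \eqref{eq-cly}. The reason to use another Bregman divergence lies in the hidden constant, which carries the dependence on the dimension. This raises two questions. What is the smallest dynamic regret that can be achieved on a given domain in a given norm? Does some Bregman divergence achieve it? For \emph{static} regret with Lipschitz losses on \emph{centrally symmetric} domains, the answer is the universality theorem of Srebro, Sridharan and Tewari \cite{SST11}, sharpened by Gatmiry, Schneider and Jegelka \cite{GSJ}.

Two obstacles separate that theorem from our problem. First, a moving comparator requires control of the gradient of the mirror map, and not only of its range. Second, the static lower bounds use random linear losses. These are useless here: their minimizers jump at every step, and the algorithm sees the gradient before it decides.

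We overcome the first obstacle by running the algorithm of \cite{CLY} on a \emph{lift} of $\Omega$, that is, on a convex set that maps affinely onto $\Omega$. Our lift consists of probability vectors on a finite set, and the decision is their mean. We overcome the second by proving that tracking the minimizers of smooth losses is, up to logarithms of $n$, as hard as competing with all paths of the same length. Together these give a universality theorem for time-varying optimization, with no symmetry assumption and no logarithm of the horizon. Table~\ref{tab} compares it with the closest results. Dynamic regret has been related to static regret in a larger space before, by Jacobsen and Orabona \cite{JO}. Their space has one block of coordinates per time step, whereas our update rule is time-invariant and can run forever.

\begin{table}[t]
\centering\scriptsize
\renewcommand{\arraystretch}{1.3}
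\caption{Optimality guarantees}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Ref. & Losses & Comparator & Geometry & Ratio to the minimax regret\\ \hline
\cite{SST11} & Lipschitz & fixed & symmetric, any norm & polylogarithmic in $T$ (for rates)\\ \hline
\cite{GSJ} & linear & fixed & symmetric, any norm & $O(1)$ as $T\to\infty$\\ \hline
\cite{ZLZ} & Lipschitz & any path & Euclidean & $O(1)$\\ \hline
\cite{CLY} & composite & minimizers & given mirror map & no lower bound\\ \hline
This paper & composite & minimizers & any body, any norm & $O(\log^3n\log\log n)$\\ \hline
This paper & Lipschitz & any path & any body, any norm & $O(1)$\\ \hline
\end{tabular}
\end{table}

Several of our tools come from earlier work. Defining a potential as a supremum over martingales is the method of Pisier \cite{Pi} and Burkholder; see \cite{SST11,FRS}. Mirror maps on distributions that are Lipschitz for the transport distance are used for metrical task systems \cite{BCLL}. Sequential Rademacher complexity and shattered trees are from \cite{RST}. Our chaining lemma is a version, for paths, of the bounds in \cite{RV,BDR}. It uses the experts of \cite{BPS} and an aggregation of scales similar to that of \cite{DG}. Locally smoothed maxima are used for lower bounds in \cite{GN}. Squared Rademacher complexity appears as an upper bound for smooth statistical learning in \cite{SST10}.

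Section 2 defines the algorithm and states the theorems. Section 3 constructs the mirror map and proves the lower bounds, and Section 4 combines them. Section 5 gives the example in which the lift is needed.

\section{Main results}

Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for Euclidean norms and $\len(u)=\sum_{k\ge2}\|u_k-u_{k-1}\|$ for the length of a finite sequence. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\medskip
\noindent{\bf Assumption 1}
\begin{itemize}
\item $\Omega\subset\R^n$ is compact and convex, with nonempty interior and diameter $D$.
\item Each $g_k:\R^n\to\R$ is convex, and $\|\nabla g_k(x)-\nabla g_k(y)\|_*\le L\|x-y\|$.
\item Each $h_k:\R^n\to\R$ is convex and Lipschitz.
\end{itemize}
Minimizers need not be unique, and $\Sigma_T$ may be computed from any selection of them.

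\medskip
\noindent{\bf Assumption 2}
\begin{itemize}
\item $\tO$ is a finite-dimensional compact convex set, and $A$ is an affine map with $A\tO=\Omega$.
\item $\omega$ is strongly convex and $C^\infty$ near $\tO$ in its affine hull.
\end{itemize}

Let $V_\omega(\rho',\rho)=\omega(\rho')-\omega(\rho)-\ip{\nabla\omega(\rho)}{\rho'-\rho}$. The lifted algorithm starts from $\rho_0=\arg\min_{\tO}\omega$ and $x_0=A\rho_0$. With the inexact gradient $p_k=\nabla g_k(x_{k-1})+e_k$, it sets
\begin{equation}\label{alg}
\rho_k\approx\underset{\rho\in\tO}{\arg\min}\Big\{h_k(A\rho)+\ip{p_k}{A\rho}+\frac1\lambda V_\omega(\rho,\rho_{k-1})\Big\},\qquad x_k=A\rho_k.
\end{equation}
This is the algorithm of \cite{CLY} for the losses $f_k\circ A$. We say that $\rho_k\in\tO$ has proximal error $\epsilon_k$ if, for all $\rho\in\tO$,
\begin{equation}\label{inexact}
h_k(x_k)-h_k(A\rho)+\ip{p_k}{x_k-A\rho}\le\frac1\lambda\ip{\nabla\omega(\rho_k)-\nabla\omega(\rho_{k-1})}{\rho-\rho_k}+\epsilon_k.
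\end{equation}
The exact minimizer has error $0$. In \cite{CLY} the error is the distance to the exact minimizer. Both sides of \eqref{inexact} are Lipschitz in $\rho_k$, so a point of $\tO$ at distance $\epsilon$ has error $O(\epsilon)$, with a constant depending on the lift, $\omega$, $\lambda$, $h_k$ and $\|p_k\|_*$. We put $E_T=\sum_{k\le T}\|e_k\|_*$ and $P_T=\sum_{k\le T}\epsilon_k$.

We compare \eqref{alg} with all algorithms of the following kind. At time $k$ the algorithm is given $h_k$, chooses $z_k\in\Omega$, observes $g_k(z_k)$ and $\nabla g_k(z_k)$ exactly, and then outputs $x_k\in\Omega$. It may be randomized, has unlimited memory and computing power, and knows $T$ and a path bound $S>0$. Define
\begin{equation*}
\cV_T(S)=\inf_{\text{algorithms}}\ \sup_{L=1,\ \Sigma_T\le S}\E R_T,\qquad \cV_\infty(S)=\sup_{T}\cV_T(S),
\end{equation*}
where the first supremum is over loss sequences that satisfy Assumption 1 and are fixed in advance. Finally, let
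\[
\Lambda_n=\log^3(2n)\,\log\log(16n).
\]

\begin{theorem}[Composite losses]\label{thm-1}
Fix $\Omega$, the norm, $S>0$ and $T\in\mathbb N\cup\{\infty\}$. Then $\cV_T(S)<\infty$, and there is a triple $(\tO,A,\omega)$ satisfying Assumption 2 with the following property. Under Assumption 1, the algorithm \eqref{alg} with $\lambda=1/L$ satisfies
\begin{equation*}
R_t\le C\Lambda_n\,L\,\cV_T(S)\Big(1+\frac{\Sigma_t}{S}\Big)+DE_t+P_t
\end{equation*}
for every finite $t\le T$. The same bound holds for the regret against any sequence $u_1,\dots,u_t\in\Omega$, with $\len(u)$ in place of $\Sigma_t$.
\end{theorem}

\noindent The case $T=\infty$, $S=D$ concerns the best constant in \eqref{eq-cly}. Suppose that some algorithm with exact gradients achieves $\E R_t\le ML(D+\Sigma_t)$ for all $t$. Then $\cV_\infty(D)\le2MD$. Hence a single lifted mirror descent, which knows neither the horizon nor the path length, achieves
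\[
R_t\le C\Lambda_nML(D+\Sigma_t)+DE_t+P_t\qquad\text{for all }t.
\]

Next we turn to the setting of \cite{Zi}. The learner chooses $z_k\in\Omega$ and only then sees a convex $1$-Lipschitz loss $f_k:\R^n\to\R$. Let
\begin{equation*}
\cW_T(S)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_T}\ \E\max_{u\in\Omega^T,\ \len(u)\le S}\ \sum_{k=1}^T\big(f_k(z_k)-f_k(u_k)\big).
\end{equation*}
In this setting \eqref{alg} is run exactly, with $z_k=x_{k-1}$, $p_k\in\partial f_k(x_{k-1})$ and $h_k=0$.

\begin{theorem}[Lipschitz losses]\label{thm-2}
For every finite $T$ and every $S>0$, the triple of Theorem \ref{thm-1}, with a suitable constant step size, has regret at most $C\,\cW_T(S)$ against every path of length at most $S$.
\end{theorem}

\noindent The two minimax values determine each other up to the factor $\Lambda_n$.

\begin{theorem}[Square law]\label{thm-3}
For every convex body, every norm, every finite $T$ and every $S>0$,
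\begin{equation*}
\frac{c}{\Lambda_n}\,\frac{\cW_T(S)^2}{T}\le\cV_T(S)\le C\,\frac{\cW_T(S)^2}{T}.
\end{equation*}
\end{theorem}

\noindent We do not know whether $\Lambda_n$ can be replaced by a constant. Our lift has one coordinate for each point of a fine grid, so the theorems describe what a Bregman divergence can achieve and do not provide a practical implementation.

\section{Technical lemmas}

We begin with the usual estimate for mirror descent, in lifted form. Put $\osc\omega=\max_{\tO}\omega-\min_{\tO}\omega$ and $N_\omega(v)=\max_{\rho\in\tO}|\ip{\nabla\omega(\rho)}{v}|$.

\begin{lemma}\label{lem-md}
Suppose that Assumption 2 holds and that, for some $\delta\ge0$,
\begin{equation}\label{eq-sc}
V_\omega(\rho',\rho)\ge\tfrac12\|A\rho'-A\rho\|^2-\delta\qquad(\rho,\rho'\in\tO).
\end{equation}
Let $\tilde u_k\in\tO$, $u_k=A\tilde u_k$, and $B_t=\osc\omega+2\sum_{k=2}^tN_\omega(\tilde u_k-\tilde u_{k-1})+t\delta$. For arbitrary vectors $p_k$, the iterates \eqref{alg} satisfy
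\begin{equation}\label{eq-md1}
\sum_{k=1}^t\Big(h_k(x_k)-h_k(u_k)+\ip{p_k}{x_k-u_k}+\frac{\|x_k-x_{k-1}\|^2}{2\lambda}\Big)\le\frac{B_t}{\lambda}+P_t.
\end{equation}
Under Assumption 1, with $p_k=\nabla g_k(x_{k-1})+e_k$ and $\lambda=1/L$,
\begin{equation}\label{eq-md2}
\sum_{k=1}^t\big(f_k(x_k)-f_k(u_k)\big)\le LB_t+DE_t+P_t.
\end{equation}
\end{lemma}

\begin{proof}
Take $\rho=\tilde u_k$ in \eqref{inexact}. The inner product on the right equals
\[
V_\omega(\tilde u_k,\rho_{k-1})-V_\omega(\tilde u_k,\rho_k)-V_\omega(\rho_k,\rho_{k-1}).
\]
The choice of $\rho_0$ gives $V_\omega(\tilde u_1,\rho_0)\le\osc\omega$. The mean value theorem gives
\[
V_\omega(\tilde u_k,\rho_{k-1})-V_\omega(\tilde u_{k-1},\rho_{k-1})\le2N_\omega(\tilde u_k-\tilde u_{k-1}).
\]
Summing and using \eqref{eq-sc} yields \eqref{eq-md1}. Convexity and smoothness give
\[
g_k(x_k)-g_k(u_k)\le\ip{p_k}{x_k-u_k}+\tfrac L2\|x_k-x_{k-1}\|^2+D\|e_k\|_*,
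\]
and \eqref{eq-md2} follows.
\end{proof}

The theorems are invariant under translation and dilation. Until the end of Section 4 we therefore assume that $D=1$ and $0\in\operatorname{int}\Omega$, and we fix $S>0$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence is \emph{predictable} if its $t$-th term depends only on $\sigma_1,\dots,\sigma_{t-1}$. The symbol $(\phi_t)$ always denotes a predictable sequence with $\|\phi_t\|_*\le1$. Define
\begin{equation*}
\Rad_T=\sup_{(\phi_t)}\E\max_{u\in\Omega^T,\ \len(u)\le S}\sum_{t=1}^T\sigma_t\ip{\phi_t}{u_t},\qquad K_T=\frac{\Rad_T^2}{T},\qquad K_\infty=\sup_TK_T.
\end{equation*}
Taking for $\phi_1$ a norming functional of a diameter, and $\phi_t=0$ afterwards, shows that $\Rad_T\ge1/2$. The next lemma turns the horizon and the path bound into penalties.

\begin{lemma}\label{lem-pen}
Let $T$ be finite and $r=\Rad_T$. For every $(\phi_t)$ and every bounded stopping time $\tau$,
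\begin{equation*}
\E\max_{u\in\Omega^\tau}\Big\{\sum_{t=1}^\tau\sigma_t\ip{\phi_t}{u_t}-\frac{4r}{S}\len(u)\Big\}\le2r\Big(1+\frac{\E\tau}{T}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
For a time interval $I$, let $X(I)$ be the maximum of $\sum_{t\in I}\sigma_t\ip{\phi_t}{u_t}$ over paths of length at most $S$. The zero path shows that $X(I)\ge0$. Split $\{1,\dots,\tau\}$ into consecutive blocks. A block ends as soon as its value $X$ is at least $2r$, or it has $T$ elements, or time $\tau$ is reached. One step increases $X$ by at most $1$, so every block has $X(I)\le2r+1\le4r$.

A path of length $l>S$ on $I$ can be multiplied by $S/l$ without leaving $\Omega$. Thus a path of any length $l$ gains at most
\[
X(I)\max(1,l/S)\le X(I)+4rl/S
\]
on $I$. The maximum in the lemma is therefore at most $\sum_IX(I)$.

Given the past at the start of a block, the expectation of $X(I)$ is at most $r$. This follows from the definition of $r$, after replacing $\phi_t$ by $0$ beyond the end of the block. In particular $X(I)\ge2r$ has conditional probability at most $1/2$. The number $N$ of blocks hence satisfies $\E N\le\frac12\E N+\E\tau/T+1$. Since $\E\sum_IX(I)\le r\,\E N$, the lemma follows.
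\end{proof}

\begin{lemma}\label{lem-map}
Let $T\in\mathbb N\cup\{\infty\}$ and $K=K_T<\infty$. There are a triple $(\tO,A,\omega)$ satisfying Assumption 2 and a map $\iota:\Omega\to\tO$ with $A\iota(u)=u$ such that
\begin{equation*}
\osc\omega\le CK,\qquad N_\omega\big(\iota(u)-\iota(u')\big)\le\frac{CK}{S}\|u-u'\|,
\end{equation*}
and \eqref{eq-sc} holds with $\delta=CK/T$. For $T=\infty$ this means $\delta=0$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} \emph{The lift.} For a small $\eta>0$, let $\cN=2\Omega\cap\eta\mathbb Z^n$, and let $\Delta$ be the simplex of probability vectors on $\cN$. Put
\[
A\rho=\sum_{v\in\cN}\rho(v)v,\qquad\tO=\{\rho\in\Delta:A\rho\in\Omega\}.
\]
The transport norm $\|\rho-\rho'\|_{\rm tp}$ is the supremum of $\ip W{\rho-\rho'}$ over $1$-Lipschitz functions $W:\cN\to\R$.

Let $\xi$ be a centered random vector with a smooth density $\varphi$ supported in $\frac12\Omega$. Let $[y]$ be the unbiased random rounding of each coordinate of $y$ to an adjacent point of $\eta\mathbb Z$. Define $\iota(u)$ as the law of $[u+\xi]$. For small $\eta$ it is supported in $\cN$, and its mean is $u$.

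Extend a $1$-Lipschitz $W$ to a $1$-Lipschitz function on $\R^n$. Then $|\E W([y])-W(y)|\le C_0\eta$, where $C_0$ depends only on the norm. Therefore
\[
\ip W{\iota(u)-\iota(u')}\le\|u-u'\|+C_0\eta\,\|\varphi(\cdot-u)-\varphi(\cdot-u')\|_{L^1}.
\]
Since $\varphi$ is smooth, we may fix $\eta$, independently of $T$, so that $\|\iota(u)-\iota(u')\|_{\rm tp}\le2\|u-u'\|$.

\textbf{(Step 2)} \emph{A potential.} Let $T$ be finite, $r=\Rad_T$, $a=4r/S$ and $b=4r/T$. For $W:\cN\to\R$ set
\begin{equation*}
\Phi(W)=\sup_{(\phi_t),\,\tau}\E\Big[\max_{v_0,\dots,v_\tau\in\cN}\Big\{W(v_0)+\sum_{t=1}^\tau\big(\sigma_t\ip{\phi_t}{v_t}-a\|v_t-v_{t-1}\|\big)\Big\}-b\tau\Big],
\end{equation*}
where $\tau\ge0$ is a bounded stopping time. The choice $\tau=0$, and Lemma \ref{lem-pen} with $u_t=v_t/2$, give
\begin{equation}\label{eq-p1}
\max W\le\Phi(W)\le\max W+4r.
\end{equation}
The function $\widehat W(v)=\max_{v'}\{W(v')-a\|v-v'\|\}$ is $a$-Lipschitz, and by the triangle inequality
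\begin{equation}\label{eq-p2}
\widehat W\ge W,\qquad\Phi(\widehat W)=\Phi(W).
\end{equation}

Let $\|\phi\|_*\le1$, and regard $\phi$ as a function on $\cN$. In the definition of $\Phi(W)$, take $\phi_1=\phi$, restrict to $v_1=v_0$, and continue with a nearly optimal strategy for $W+\sigma_1\phi$. This gives
\[
\Phi(W+\phi)+\Phi(W-\phi)\le2\Phi(W)+2b.
\]
Thus $m\mapsto\Phi(W+m\phi)-bm^2$ is concave on $\mathbb Z$, and
\begin{equation}\label{eq-p3}
\Phi(W+m\phi)+\Phi(W-m\phi)\le2\Phi(W)+2bm^2\qquad(m\in\mathbb Z).
\end{equation}

\textbf{(Step 3)} \emph{Its conjugate.} Define the convex function
\[
\Psi(\rho)=8b\,\sup_W\{\ip W\rho-\Phi(W)\}\qquad(\rho\in\Delta).
\]
By \eqref{eq-p1}, $-128K\le\Psi\le0$. By \eqref{eq-p2} and $\rho\ge0$, the supremum may be restricted to $a$-Lipschitz functions. So $\Psi$ is Lipschitz for the transport norm, with constant $8ab=128K/S$.

Let $s=\|A\rho'-A\rho\|$, and let $\phi$ be a norming functional of $A\rho'-A\rho$. Test $\Psi(\rho')$ with $W+m\phi$ and $\Psi(\rho)$ with $W-m\phi$, apply \eqref{eq-p3}, and take the supremum over $W$. With $m$ an integer nearest to $s/(4b)$, we get
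\begin{equation}\label{eq-mid}
\Psi(\rho)+\Psi(\rho')-2\Psi\Big(\frac{\rho+\rho'}2\Big)\ge8b(ms-2bm^2)\ge s^2-4b^2=s^2-\frac{64K}T.
\end{equation}

If $T=\infty$, the functions just built for finite horizons are uniformly bounded and uniformly Lipschitz on the same simplex. Let $\Psi$ be a uniform limit along horizons tending to infinity. It has the same properties with $K=K_\infty$ and no error term in \eqref{eq-mid}.

\textbf{(Step 4)} \emph{Smoothing.} Let $\zeta$ have a smooth density with compact support in the relative interior of $\Delta$, and put
\[
\omega(\rho)=2\,\E\Psi\Big(\frac{\rho+\zeta}2\Big)+\eta'|\rho|^2.
\]
This function satisfies Assumption 2. For small $\eta'>0$, Steps 1 and 3 give the stated bounds on $\osc\omega$ and $N_\omega$. By convexity and \eqref{eq-mid},
\[
V_\omega(\rho',\rho)\ge\omega(\rho)+\omega(\rho')-2\omega\Big(\frac{\rho+\rho'}2\Big)\ge\frac{s^2}2-\frac{128K}T.\qedhere
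\]
\end{proof}

It remains to bound $K_T$ by $\cV_T(S)$. A \emph{$\gamma$-tree of depth $F$} is a predictable sequence $(\phi_t,s_t)_{t\le F}$, with $s_t\in\R$, that has the following property. For each $\sigma\in\{\pm1\}^F$ there is a path $u\in\Omega^F$ with
\begin{equation}\label{eq-tree}
\len(u)\le S,\qquad\sigma_t\big(\ip{\phi_t}{u_t}-s_t\big)\ge\gamma/2\quad(t\le F).
\end{equation}
Let $\gamma_j=2^{-j}$, and let $F_j$ be the largest depth of a $\gamma_j$-tree. The sequence $F_j$ is nondecreasing. Bisection on a diameter shows that $F_1\ge1$ and $F_j\to\infty$.

\begin{lemma}\label{lem-vol}
For $j\ge1$ we have $F_j\le C(1+S)\,n\,j\,2^j$.
\end{lemma}

\begin{proof}
Let $\gamma=\gamma_j$, and take a $\gamma/4$-net of $\Omega$ with at most $(9/\gamma)^n$ points. Descend a $\gamma$-tree while keeping a set of surviving net points. At each level choose $\sigma_t$ so that at most half of the survivors $v$ satisfy $\sigma_t(\ip{\phi_t}v-s_t)>0$, and keep only those. When none is left, start a new phase with the whole net. A phase lasts at most $1+n\log_2(9/\gamma)$ levels.

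Let $u$ satisfy \eqref{eq-tree} for the resulting signs. In a completed phase, the net point nearest to the first $u_t$ is discarded at some level $t'$, so it is at distance at least $\gamma/2$ from $u_{t'}$. Hence $u$ travels at least $\gamma/4$ during the phase. There are thus at most $4S/\gamma$ completed phases.
\end{proof}

The covering bound of \cite{RST} would put a factor $\sqrt{\log T}$ in the next estimate, which we cannot afford when $T=\infty$. We avoid it by correcting the predictors only at randomly sampled times.

\begin{lemma}\label{lem-chain}
For finite $T$ we have $\sqrt{K_T}\le C\sum_{j\ge1}\gamma_j\sqrt{\min(F_j,T)}$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} \emph{A predictor at scale $\gamma=\gamma_i$.} A \emph{history} is a finite list of constraints $\pm\ip\phi\cdot\ge s$. Its \emph{rank} is the largest depth of a $\gamma$-tree whose paths can all be preceded by points of $\Omega$ satisfying the listed constraints in order, with total length at most $S$. The rank is $-1$ if the history itself cannot be satisfied in this way. The empty history has rank $F_i$, and appending a constraint never increases the rank.

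Take a history of nonnegative rank and a functional with $\|\phi\|_*\le1$. Let $a$ be the supremum of those $s$ for which appending $\ip\phi\cdot\ge s$ preserves the rank. Let $b$ be the infimum of those $s$ for which appending $\ip\phi\cdot\le s$ preserves it. Both lie in $[-1,1]$. The \emph{prediction} is $v=(a+b)/2$.

If $a-b>\gamma$, we could join two trees under the root $(\phi,v)$ and exceed the rank. So $a-b\le\gamma$. Consequently each of the two \emph{corrections}
\[
\ip\phi\cdot\ge v+\gamma,\qquad\ip\phi\cdot\le v-\gamma
\]
lowers the rank when appended. For histories of rank $-1$ we predict $0$.

\textbf{(Step 2)} \emph{Sampling.} Fix $(\phi_t)$. For each $\sigma$ fix a path $u$ attaining the maximum in the definition of $\Rad_T$, and put $y_t=\ip{\phi_t}{u_t}$. For $1\le i\le j$, let $I_{ij}$ contain each $t\le T$ independently with probability
\[
q_{ij}=\min(1,8^{j-i}F_i/T),
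\]
independently of $\sigma$. Run the predictor at scale $\gamma_i$ on $\phi_1,\dots,\phi_T$, starting from the empty history. At a time $t\in I_{ij}$, as long as the prediction is at distance at least $\gamma_i$ from $y_t$, append the correction that $u_t$ satisfies and predict again. At other times append nothing. Let $v_t^{ij}$ be the final prediction at time $t$.

The history is always satisfied by a subsequence of $u$ with repetitions, so there are at most $F_i$ corrections. For fixed $\sigma$, whether $t$ is sampled is independent of the first prediction at time $t$. Hence the expected number of times with a wrong first prediction is at most $F_i/q_{ij}$. No final prediction is wrong if $q_{ij}=1$. In all cases,
\begin{equation}\label{eq-err}
\E\,\#\{t:|v_t^{ij}-y_t|\ge\gamma_i\}\le8^{i-j}T.
\end{equation}

Given $I_{ij}$, the run is described by the times and signs of its corrections. There are at most $2^{F_i}\binom{|I_{ij}|+F_i}{F_i}$ descriptions, and each description defines a predictable sequence of predictions. By Jensen's inequality, the expected logarithm of their number is at most
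\begin{equation}\label{eq-count}
F_i\log\big(2e(1+8^{j-i})\big)\le C(j-i+1)F_i.
\end{equation}

\textbf{(Step 3)} \emph{Combining the scales.} Put $w_t^{0j}=0$. Let $w_t^{ij}$ be the point nearest to $v_t^{ij}$ in the interval with center $w_t^{i-1,j}$ and radius $\gamma_{i-1}$. Write $w_t^j=w_t^{jj}$.

If $|v_t^{lj}-y_t|<\gamma_l$ for all $l\le i$, then $|w_t^{ij}-y_t|\le\gamma_i$ by induction. If $i$ is the first scale with a wrong prediction, then
\[
|w_t^j-y_t|\le\gamma_{i-1}+\sum_{l\ge i}\gamma_{l-1}=6\gamma_i.
\]
So \eqref{eq-err} gives, for all $j\ge0$,
\begin{equation}\label{eq-l2}
\E\sum_t(w_t^j-y_t)^2\le T\gamma_j^2\Big(1+36\sum_{i=1}^j2^{i-j}\Big)\le73\,T\gamma_j^2.
\end{equation}

\textbf{(Step 4)} \emph{Chaining.} A predictable real sequence $(d_t)$ satisfies $\E\exp\sum_t(\theta\sigma_td_t-\theta^2d_t^2/2)\le1$ for every $\theta>0$. Therefore, if $(d_t)$ is chosen from $M$ predictable sequences, in a way that may depend on all the signs, then
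\[
\E\sum_t\sigma_td_t\le\frac{\log M}\theta+\frac\theta2\,\E\sum_td_t^2.
\]
Apply this to $d_t=w_t^j-w_t^{j-1}$, conditionally on the sampled sets. Then average over these sets, use \eqref{eq-count} and \eqref{eq-l2}, and optimize $\theta$. We obtain
\[
\E\sum_t\sigma_t(w_t^j-w_t^{j-1})\le C\sqrt T\,\gamma_j\sum_{i\le j}\sqrt{(j-i+1)F_i}.
\]
Sum over $j\le J$, using $\sum_{j\ge i}\gamma_j\sqrt{j-i+1}\le C\gamma_i$, and bound $\E\sum_t|y_t-w_t^J|$ by \eqref{eq-l2}. This gives
\[
\E\sum_t\sigma_ty_t\le C\sqrt T\sum_{i\le J}\gamma_i\sqrt{F_i}+CT\gamma_J.
\]
The lemma follows by taking the least $J\ge0$ with $F_{J+1}>T$.
\end{proof}

We now turn a tree into a hard tracking problem. The gradient reveals one constraint on the minimizer, so we hide a second constraint behind it and charge the algorithm for that one.

\begin{lemma}\label{lem-low}
Let $S\le T<\infty$. Then $\cV_T(S)\ge c(1+S)$, and for every $j\ge1$,
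\begin{equation}\label{eq-low}
\gamma_j^2\min(F_j,T)\le C\,j\log(2j)\,\cV_T(S).
\end{equation}
\end{lemma}

\begin{proof}
We use random losses that are independent of the algorithm's random seed. Always $h_k=0$, and unused rounds have $g_k=0$.

\textbf{(Step 1)} \emph{The first bound.} Let $\vartheta_0$ be a $1$-Lipschitz affine function that maps a diameter of $\Omega$ onto $[0,1]$. Let $H(s)=s^2/2$ for $|s|\le1/8$, and $H(s)=|s|/8-1/128$ otherwise. Choose $\vartheta\in\{\vartheta_0,1-\vartheta_0\}$ and $m\in\{3/4,1\}$ uniformly and independently, and put
\[
g(x)=H(\vartheta(x)-m)-m/8.
\]
With probability at least $1/2$ the query has $\vartheta(z)\le1/2$, and then the answer does not depend on $m$. In that case $|\vartheta(x)-m|\ge1/8$ with probability at least $1/2$. So the expected regret of the round is at least $1/512$. Repeat independently for $\min(T,1+\lfloor S\rfloor)\ge(1+S)/2$ rounds. The path length is at most $S$, which proves the first bound.

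\textbf{(Step 2)} \emph{A smoothed maximum.} Put
\[
\gamma=\gamma_j,\qquad\ell=4(j+4),\qquad\eta=\frac\gamma{64},\qquad q=1+\frac1{\log\ell},\qquad\kappa=\frac{2\eta}{e^2\log\ell}.
\]
For $i\le\ell$ and $a\in\R^i$, let
\[
\psi(a)=\max\big\{\ip\alpha a-\eta\|\alpha\|_q^2:\ \alpha\ge0,\ \|\alpha\|_1\le1\big\}.
\]
The function $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex for $\|\cdot\|_q$, and $\|\alpha\|_1\le e\|\alpha\|_q$. By duality, $\kappa\psi$ is convex and $1$-smooth for $\|\cdot\|_\infty$. Also $\psi(a)\ge\max(0,a_i-\eta)$, and $\psi(a)=0$ if $a\le0$.

The partial derivatives of $\|\alpha\|_q^2$ lie in $[0,2]$ on the feasible set. Hence, on the open set
\begin{equation}\label{eq-hide}
a_i<\max_{l<i}a_l-2\eta,
\end{equation}
moving mass from coordinate $i$ to a maximal coordinate increases the objective. On this set the maximizer has $\alpha_i=0$, so $\psi$ does not depend on $a_i$.

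\textbf{(Step 3)} \emph{One round.} Take a $\gamma$-tree of depth $F=\min(F_j,T)$ and uniform signs. Split its first levels into $N=\lfloor F/\ell\rfloor$ blocks of $\ell$ levels, one block for each round. Number the levels of the current block by $1,\dots,\ell$, and put
\[
w_l(x)=\gamma/4-\sigma_l\big(\ip{\phi_l}x-s_l\big).
\]
Draw $i$ uniformly from $\{1,\dots,\ell\}$, and use the convex $1$-smooth loss
\begin{equation}\label{eq-loss}
g(x)=\kappa\,\psi\big(w_1(x),\dots,w_{i-1}(x),w_i(x)/4\big).
\end{equation}

Condition on the seed and on the earlier blocks, so that the query $z$ is fixed. Put
\[
b_l=\gamma/4+|\ip{\phi_l}z-s_l|,\qquad M_l=\max\big(0,w_1(z),\dots,w_{l-1}(z)\big).
\]
Both are predictable. Since $s_l$ lies between two values of $\phi_l$ on $\Omega$, we have $\gamma/4\le b_l\le2$.

Call $l$ \emph{exposed} if $b_l>2M_l$. At an exposed level, with conditional probability at least $1/2$, we have $M_{l+1}=w_l(z)=b_l>2M_l$. Such a doubling can occur at most $j+4$ times. So the expected number of exposed levels is at most $2(j+4)=\ell/2$, and $i$ is unexposed with probability at least $1/2$.

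If $i$ is unexposed, then $M_i>0$, and for both values of $\sigma_i$,
\[
M_i-w_i(z)/4\ge b_i/2-b_i/4\ge\gamma/16>2\eta.
\]
By \eqref{eq-hide}, $g$ does not depend on $\sigma_i$ near $z$, and so the output $x$ does not depend on $\sigma_i$. For one of the two signs, $w_i(x)\ge\gamma/4$. Altogether, with conditional probability at least $1/4$,
\begin{equation}\label{eq-succ}
g(x)\ge\beta:=\kappa(\gamma/16-\eta)\ge c\gamma^2/\log\ell.
\end{equation}

\textbf{(Step 4)} \emph{The minimizers.} For each $\sigma$ fix a path $u$ as in \eqref{eq-tree}. Call a block \emph{fast} if $u$ travels more than $\gamma/4$ within it. There are at most $4S/\gamma$ fast blocks. In any other block, the first point of $u$ satisfies $w_l\le0$ for all $l$, so it minimizes \eqref{eq-loss} with value $0$. Which blocks are fast may depend on later signs, so we condition on this set.

Suppose that $N\ge C_1(1+S/\gamma)$, where $C_1$ is a large absolute constant. Then $4S/\gamma\le N/2$, and there are at most $\frac12e^{N/64}$ sets of at most $4S/\gamma$ blocks. Hence, for some fixed set $\mathcal B$, the event $\mathcal E$ that $\mathcal B$ is the set of fast blocks has probability at least $2e^{-N/64}$.

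Use the zero loss in the blocks of $\mathcal B$, and \eqref{eq-loss} in the others. Without conditioning on $\mathcal E$, Step 3 and the Azuma--Hoeffding inequality show that \eqref{eq-succ} holds in at least $N/16$ rounds, except with probability $e^{-N/64}$. So this also happens with probability at least $1/2$ given $\mathcal E$.

The event $\mathcal E$ is independent of the seed. On $\mathcal E$, the first points of the blocks are minimizers with value $0$, and their path length is at most $S$. Thus $\cV_T(S)\ge\beta N/32$.

We have shown that $N\le C_1(1+S/\gamma)+32\cV_T(S)/\beta$ in every case. Since $F<\ell(N+1)$, this and Step 1 give \eqref{eq-low}.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm-1}}
By Lemmas \ref{lem-vol} and \ref{lem-chain}, $K_\infty<\infty$. Take the triple of Lemma \ref{lem-map}, and apply \eqref{eq-md2} with $\tilde u_k=\iota(u_k)$. For $t\le T$ and any $u_k\in\Omega$, we get
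\begin{equation}\label{eq-up}
\sum_{k=1}^t\big(f_k(x_k)-f_k(u_k)\big)\le CLK_T\Big(1+\frac{\len(u)}S\Big)+DE_t+P_t.
\end{equation}
The exact algorithm is admissible in the definition of $\cV_T(S)$, with $z_k=x_{k-1}$. So $\cV_T(S)\le CK_T<\infty$. It remains to prove that
\begin{equation}\label{eq-key}
K_T\le C\Lambda_n\cV_T(S).
\end{equation}

It suffices to treat finite $T$ and then take the supremum. We may also assume $S\le T$, because neither side changes once $S\ge T$. Let $j_0=\lceil2\log_2(2n)\rceil$. For $j>j_0$ we have $n\le2^{j/2}$, so Lemma \ref{lem-vol} and the first bound of Lemma \ref{lem-low} give
\[
\gamma_j^2F_j\le Cj\,2^{-j/2}\,\cV_T(S).
\]
For $j\le j_0$ we use \eqref{eq-low}. Lemma \ref{lem-chain} now yields
\[
\sqrt{K_T}\le C\sqrt{\cV_T(S)}\Big(\sum_{j\le j_0}\sqrt{j\log(2j)}+\sum_{j>j_0}\sqrt j\,2^{-j/4}\Big)\le C\sqrt{j_0^3\log(2j_0)\,\cV_T(S)}.
\]
This is \eqref{eq-key}. \qed

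\subsection{Proof of Theorem \ref{thm-2}}
Against the random linear losses $f_t=-\sigma_t\ip{\phi_t}\cdot$, every algorithm has expected loss $0$. Hence $\cW_T(S)\ge\Rad_T$. In the other direction, $\|p_k\|_*\le1$ gives
\[
f_k(x_{k-1})-f_k(u_k)\le\ip{p_k}{x_k-u_k}+\frac{\|x_k-x_{k-1}\|^2}{2\lambda}+\frac\lambda2.
\]
By \eqref{eq-md1} and Lemma \ref{lem-map}, the regret against a path of length at most $S$ is at most $CK_T/\lambda+\lambda T/2$. For $\lambda=\sqrt{K_T/T}$, this is at most $C\Rad_T\le C\cW_T(S)$. \qed

\subsection{Proof of Theorem \ref{thm-3}}
The last proof shows that $\Rad_T\le\cW_T(S)\le C\Rad_T$. The first shows that $cK_T/\Lambda_n\le\cV_T(S)\le CK_T$. Since $K_T=\Rad_T^2/T$, the theorem follows. \qed

\section{An example}

This section shows that Theorem \ref{thm-1} fails if $A$ is required to be the identity. It is not used in the proofs above.

\begin{proposition}\label{prop}
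For every large integer $G$ there is a polytope $\Omega$, in a normed space of dimension $n\le CG^{23}$, with the following properties.
\begin{enumerate}
\item Some lifted mirror descent satisfies $R_T\le CLD(D+\Sigma_T)+DE_T+P_T$ for all $T$.
\item Let $\omega$ be convex on $\Omega$, and differentiable and strictly convex in its interior. Run \eqref{alg} exactly with $A=\mathrm{id}$, any constant step size, and any initial point at which $\omega$ is differentiable. If $R_T\le M_0+M\Sigma_T$ for all $T$ and all losses satisfying Assumption 1 with $L=1$, then $M\ge cGD$.
\end{enumerate}
\end{proposition}

Put $m=G^6$, $d=G^7$ and $H=md$. Take the binary tree of depth $H$, and write $\mu\preceq\nu$ if $\mu$ is an ancestor of $\nu$ or equals it. Attach orthonormal vectors $e_\mu$ to the nodes other than the root. For a leaf $l$, let $a_l=\sum_{\mu\preceq l}e_\mu$. For a node $\nu$, let $a_\nu$ be the average of $a_l$ over the leaves $l\succeq\nu$.

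A \emph{checkpoint} is a node whose depth is divisible by $d$. Let $\mu^-$ be the last checkpoint strictly above $\mu$, let $j(\mu)\in\{1,\dots,d\}$ be the distance between them, and put $y_\mu=\sum_{\mu^-\prec\mu'\preceq\mu}e_{\mu'}$. At the root set $\mu^-=\mu$ and $y_\mu=0$. Define
\[
\Omega_0=\conv\{(a_\nu,\pm y_\nu):\nu\text{ is a checkpoint}\}.
\]

\begin{lemma}\label{lem-fiber}
For every $(a,y)\in\Omega_0$ there is a probability vector $\pi$ on the nodes with the following property. If $(a',y')\in\Omega_0$ and $|a'-a|\le2\sqrt d/G^2$, then $y'$ is within Euclidean distance $C\sqrt d/G$ of
\[
Z_\pi=\Big\{8\sum_\mu\pi_\mu s_\mu y_\mu:|s_\mu|\le1\Big\}.
\]
\end{lemma}

\begin{proof}
Write $a=\E a_l$ for a random leaf $l$. Let $\cH$ consist of the root and the nodes with $a(\mu)\ge G^{-2}$. It is a subtree with at most $G^2$ nodes on each level. Let $l^*$ be the deepest ancestor of $l$ in $\cH$, and let $\pi$ be the average of the laws of $l^*$ and $(l^*)^-$. All vectors in $Z_\pi$ are supported in $\cH$.

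Outside $\cH$ we have $|y'(\mu)|\le a'(\mu)\le G^{-2}+|a'(\mu)-a(\mu)|$. Since $\|y'\|_1\le d$, this part of $y'$ has Euclidean norm at most $\sqrt d/G+|a'-a|$.

Now let $\xi$ be a unit vector supported in $\cH$. Define $U=0$ at the root, and elsewhere
\[
U(\mu)=|\ip\xi{y_\mu}|+\big(1-j(\mu)/d\big)|\ip\xi{y_{\mu^-}}|.
\]
Let $\zeta(\mu)=U(\mu)-U(\text{parent of }\mu)$ on $\cH$, and $\zeta=0$ outside. Then
\[
U(l^*)=\ip\zeta{a_l},\qquad|\zeta(\mu)|\le|\xi(\mu)|+|\ip\xi{y_{\mu^-}}|/d.
\]
Each layer of $d$ levels contains at most $dG^2$ nodes of $\cH$. For each of them, the square of the last term is at most $1/d$ times the squared norm of $\xi$ on the preceding layer. Hence $|\zeta|\le1+G$.

We claim that $|\ip\xi{y_\nu}|\le4\ip\zeta{a_\nu}$ for every checkpoint $\nu$. If $\nu\notin\cH$ or $\nu$ is a leaf, all leaves $l\succeq\nu$ have the same $l^*$, and $\ip\xi{y_\nu}$ is either $0$ or $\ip\xi{y_{l^*}}$. Otherwise, for a fraction at least $1-G^22^{-d/2}\ge1/2$ of these leaves, $l^*$ is at most $d/2$ levels below $\nu$. For such leaves $U(l^*)\ge|\ip\xi{y_\nu}|/2$. This proves the claim. It follows that
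\[
\ip\xi{y'}\le4\ip\zeta{a'}\le4\,\E U(l^*)+4|\zeta||a'-a|\le\max_{v\in Z_\pi}\ip\xi v+C\sqrt d/G.
\]
Since $\xi$ is arbitrary, the part of $y'$ in $\cH$ is within $C\sqrt d/G$ of $Z_\pi$.
\end{proof}

We reduce the dimension by the matrix deviation inequality \cite[Theorem 9.1.1]{Ve}. It states that if $\Gamma$ has $n_0$ rows and independent $N(0,1/n_0)$ entries, and $\mathbf g$ is a standard Gaussian vector, then every bounded set $\mathcal S$ satisfies
\[
\E\sup_{w\in\mathcal S}\big||\Gamma w|-|w|\big|\le Cn_0^{-1/2}\,\E\sup_{w\in\mathcal S}|\ip{\mathbf g}w|.
\]
Let $\mathcal S$ be the symmetric convex hull of the normalized indicators of downward paths in the tree. There are at most $H2^{H+1}$ such paths, so the last expectation is at most $C\sqrt H$. We can thus fix $\Gamma$, with $n_0\le CG^{23}$, whose distortion on $\mathcal S$ is at most $G^{-5}/2$.

Differences $a'-a$ lie in $2\sqrt H\mathcal S$, so $\Gamma$ changes their lengths by at most $\sqrt d/G^2$. Differences $y'-v$ with $v\in Z_\pi$ lie in $9\sqrt d\,\mathcal S$. Lemma \ref{lem-fiber} therefore gives an absolute constant $C_2$ such that
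\begin{equation}\label{eq-fib}
|\Gamma a'-\Gamma a|\le\sqrt d/G^2\quad\Longrightarrow\quad\min_{v\in\Gamma Z_\pi}|\Gamma y'-v|\le C_2\sqrt d/G.
\end{equation}
Polarization gives
\begin{equation}\label{eq-pol}
|\ip{\Gamma e_\mu}{\Gamma y_\nu}-\ip{e_\mu}{y_\nu}|\le3G^{-5}\sqrt d\le1/8.
\end{equation}

Let $\Omega=\{(\Gamma a,\Gamma y):(a,y)\in\Omega_0\}$, regarded as a body in its affine hull. With $\alpha=m/\sqrt H$, we use the norm
\[
\|(s,w)\|=\max(\alpha|s|,\|w\|_Y),\qquad\|w\|_Y=\max\Big(|w|/\sqrt d,\ \max_\mu|\ip{\Gamma e_\mu}w|\Big).
\]
Then $\|w\|_Y\le2|w|$ and $\|\Gamma y_\mu\|_Y\le2$. Also $\alpha|s|\le2m$ on $\Omega$, and two leaves that separate at the root are at distance at least $m$. So $m\le D\le4m$.

\begin{proof}[Proof of Proposition \ref{prop}]
(1) Let $\tO$ consist of all $(s,b,v,Q)$ such that
\[
(s,b+v)\in\Omega,\qquad|b|\le C_2\sqrt d/G,\qquad Q\in64\conv\{\Gamma y_\mu(\Gamma y_\mu)^\top\},
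\]
and $X=\left(\begin{smallmatrix}1&v^\top\\v&Q\end{smallmatrix}\right)$ is positive semidefinite. Put $A(s,b,v,Q)=(s,b+v)$ and
\[
\omega=C_3\big(\alpha^2|s|^2+|b|^2-\log\det(I+X)\big).
\]
The last term is the regularizer of \cite{Ch}. By the Cauchy--Schwarz inequality, its second derivative in a direction $\dot X$ satisfies
\[
\tr\big((I+X)^{-1}\dot X(I+X)^{-1}\dot X\big)\ge\frac{\ip\xi{\dot v}^2}{2(|\xi|^2+\xi^\top Q\xi)}\qquad(\xi\ne0).
\]
The denominator is at most $520$ on the dual unit ball of $\|\cdot\|_Y$. So \eqref{eq-sc} holds with $\delta=0$ when the absolute constant $C_3$ is large. Since $\tr Q\le256d$, we have $\osc\omega\le Cm^2$. Since $(I+X)^{-1}$ has operator norm at most $1$,
\[
N_\omega(\dot s,\dot b,\dot v,\dot Q)\le C\big(m\alpha|\dot s|+\sqrt d\,|\dot b|/G+|\dot v|+\|\dot Q\|_{\rm nuclear}\big).
\]

Split the path $x_k^*=(s_k,w_k)$ into phases. A new phase starts when $s_k$ is farther than $\sqrt d/G^2$ from its value at the start of the current phase. This requires path length at least $\alpha\sqrt d/G^2=G$. In each phase take $\pi$ from \eqref{eq-fib}, put $Q=64\sum_\mu\pi_\mu\Gamma y_\mu(\Gamma y_\mu)^\top$, let $v_k$ be the Euclidean projection of $w_k$ onto $\Gamma Z_\pi$, and let $b_k=w_k-v_k$. By \eqref{eq-fib} and the Cauchy--Schwarz inequality, these points lie in $\tO$.

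Both $v_k$ and $b_k$ are nonexpansive functions of $w_k$. So a step inside a phase has $N_\omega\le C(m+d/G+\sqrt d)\|x_k^*-x_{k-1}^*\|$. Each of the at most $\Sigma_T/G$ changes of phase adds at most $Cd$. As $d/G=m$, we get $B_T\le Cm(m+\Sigma_T)$, and \eqref{eq-md2} proves (1).

(2) Absorb the step size into $\omega$. The algorithm moves from $x$ to an interior point $x'$ whenever
\[
p:=\nabla\omega(x)-\nabla\omega(x')\in\nabla g_k(x)+\partial h_k(x').
\]
In particular, $g_k=0$ and $h_k=|\ip p{\cdot-x'}|$ move it to any interior point in one step.

Divide an interior segment $[x,x']$ into $N$ equal parts by points $x^i$, and let $p^i=\nabla\omega(x^{i-1})-\nabla\omega(x^i)$. With $g_k=0$, the regularizers $|\ip{p^i}{\cdot-x'}|$ move the iterate along these points to $x'$, and the regularizers $|\ip{p^i}{\cdot-x}|$ move it back. One cycle has path length $2\|x-x'\|$ and regret $(1-1/N)\ip p{x-x'}$. Repeating the cycle, and then letting $N\to\infty$, we find
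\begin{equation}\label{eq-n1}
V_\omega(x',x)\le\ip p{x-x'}\le2M\|x-x'\|.
\end{equation}

Next suppose that $x\ne x'$ and $\ip p{x-x'}\ge2\|p\|_*^2$. Then the fixed loss
\[
g=\ip p{\cdot-(x+x')/2}^2/\ip p{x-x'}
\]
is $1$-smooth and makes the iterate alternate between $x$ and $x'$. The regret is then unbounded although the minimizer does not move. Hence $\ip p{x-x'}\le2\|p\|_*^2$ for all interior pairs.

The map $\nabla\omega$ is a homeomorphism from the interior onto an open set, with inverse $\nabla\omega^*$. Integrating the last inequality gives $\omega^*(\theta+p)\le\omega^*(\theta)+\ip px+\|p\|_*^2$ for $\theta=\nabla\omega(x)$ and all small $p$. By Fenchel's inequality, $V_\omega(x',x)\ge\|x'-x\|^2/4$ for $x'$ near $x$, uniformly on compact subsets of the interior. Thus $\omega$ is $\frac12$-strongly convex in the interior. Fix an interior point $o$ and put $\bar\omega(x)=\omega((x+o)/2)$. Together with \eqref{eq-n1}, we have on all of $\Omega$
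\begin{equation}\label{eq-n2}
V_{\bar\omega}(x',x)\le M\|x'-x\|,\qquad\frac{\bar\omega(x+v)+\bar\omega(x-v)}2\ge\bar\omega(x)+\frac{\|v\|^2}{16}.
\end{equation}

Descend uniformly from a checkpoint $\nu$ to the next checkpoint $\nu'$. For either sign, the conditional expectations of $(\Gamma a_{\nu'},\pm\Gamma y_{\nu'})$ form a martingale in $\Omega$ with $d$ symmetric steps. Testing a step against $\Gamma e_\mu$, where $\mu$ is one of the two children, shows by \eqref{eq-pol} that its norm is at least $1/4$. Averaging over the sign and using \eqref{eq-n2}, we get
\[
\bar\omega(\Gamma a_\nu,0)+\frac d{256}\le\frac12\sum_\pm\E\,\bar\omega(\Gamma a_{\nu'},\pm\Gamma y_{\nu'})\le\E\,\bar\omega(\Gamma a_{\nu'},0)+2M.
\]
Sum over the $m$ layers. For a uniform leaf $l$, this gives
\[
m\Big(\frac d{256}-2M\Big)\le\E\,V_{\bar\omega}\big((\Gamma a_l,0),(\Gamma a_{\rm root},0)\big)\le4mM.
\]
Therefore $M\ge d/1536\ge cGD$.
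\end{proof}

\end{document}
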